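# Borrowing Instruments Across Multiple Causal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for comparing directed cyclic graphs (DCGs) across cohorts require an instrumental variable (IV) for every driver. We ask when the unknown differences between the networks can do the work of missing IVs. For networks that share a graph and deviate from a baseline cohort, we give a complete answer under arbitrary hidden confounding. The generic rank of every set of columns of the pooled reduced form is a maximum flow in a layered graph, so the identification of each effect can be decided in polynomial time. In particular, two IVs and $O(s+\log p)$ randomly perturbed cohorts identify any strongly connected network with $p$ nodes and in-degree at most $s$. Borrowed instruments weaken as the networks approach one another, yet every identified differential effect remains estimable at rate $n^{-1/2}$. The baseline cohort is essential. Without it, precision can deteriorate by any power of the size of the differences, and deciding identification is equivalent to symbolic determinant identity testing.

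## 1 Introduction

Comparing the gene regulatory networks of healthy and diseased tissues means handling feedback and hidden confounding at once. Chen et al. [4] used genetic IVs to construct one such network, Ren and Zhang [16] compared two, and Jiang and Zhang [10] introduced NetANOVA to compare any number of cohorts with a baseline. NetANOVA assumes that a variable without its own IV drives nothing. In the lung data of [10], only 7,059 of 15,135 genes have an IV, so this excludes more than half of the possible drivers. However, an effect that changes between cohorts perturbs its responder, much as an IV would. This suggests that the differences under study could supply the missing instruments.

For a single network, identification is closely tied to disjoint paths. Brito and Pearl [3] and Foygel et al. [7] gave path conditions for structural equation models. Hendrickx et al. [8] gave a necessary and sufficient one for networks with external inputs, and Pfister and Peters [14] used such conditions to identify sparse effects from few IVs. The rank theorem behind these results [17, 19] needs a separate parameter on every edge. It does not apply to pooled networks, where a shared effect is repeated in every cohort.

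It is known that changes of regime can aid identification. Magnusson and Mavroeidis [13] exploited the stability of structural parameters, and Reardon and Raudenbush [15] studied interactions of sites with instruments. Bacchiocchi and Kitagawa [1] obtained a rank condition for local identification at a given parameter value. On the graphical side, Zhang et al. [20] used equalities between coefficients. Dreef et al. [5], the closest work we know, gave path conditions for the invariant part of a network with switching modules; see also Sun et al. [18].

We know of no earlier graphical criterion that determines exactly which shared effects and which unknown differences a given collection of cohorts identifies. We provide one for the model of [10]. First, we show that the pooled problem reduces exactly to a flow problem, despite the repeated parameters. Second, we determine the statistical price of borrowing. If the networks differ by order $\tau$, an identified baseline effect loses either nothing or exactly a factor $1/\tau$ in precision, and an identified differential effect loses nothing. Third, we show that both conclusions depend on having a baseline cohort.

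Section 2 sets up the model and Section 3 describes the algorithm. Section 4 states the theorems, which are proved in the appendices. Section 5 works through two examples, and Section 6 closes with a discussion.

## 2 A Structural Model of Multiple Networks with Few Instruments

### 2.1 Model specification

Let $\mathcal X$ index $q$ exogenous variables, let $\mathcal Y$ index $p$ endogenous variables, and put $V=\mathcal X\cup\mathcal Y$. An observation from cohort $k\in\{1,\dots,K\}$ is a row vector $(X,Y)$ with

$$Y=Y\Gamma^{(k)}+X\Phi^{(k)}+\epsilon .$$

**Assumption 1.** In every cohort: **a.** $I-\Gamma^{(k)}$ is invertible; **b.** $X$ has a nonsingular covariance matrix; **c.** $\epsilon$ has mean zero and is independent of $X$.

The law of $\epsilon$ is otherwise arbitrary and may vary between cohorts, which permits any hidden confounding among the endogenous variables. Put

$$B^{(k)}=\begin{pmatrix}0&\Phi^{(k)}\\0&\Gamma^{(k)}\end{pmatrix},\qquad T^{(k)}=(I-B^{(k)})^{-1},\qquad \pi^{(k)}=T^{(k)}[\mathcal X,V].$$

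The reduced form is $(X,Y)=X\pi^{(k)}+(0,\xi)$, where $\xi=\epsilon(I-\Gamma^{(k)})^{-1}$.

A *design* consists of a directed graph $G=(V,E)$, with no self-loops and no edges into $\mathcal X$, and sets $D_1,\dots,D_{K-1}\subseteq E$. Cohort $K$ is the baseline:

$$B^{(K)}=B,\qquad B^{(k)}=B+\Delta^{(k)}\quad(k<K).\tag{1}$$

The *baseline effects* $B$ are supported on $E$, and the *differential effects* $\Delta^{(k)}$ on $D_k$. All are unknown. Cohort-specific IV effects, as in [10], are obtained by putting the IV edges in every $D_k$. We abbreviate $T=T^{(K)}$ and $\pi=\pi^{(K)}$.

### 2.2 The pooled reduced form

Take $K$ copies $v^1,\dots,v^K$ of each node $v$. For a vector $b=(b^{(1)},\dots,b^{(K)})$ indexed by these copies, define the matrix $\Pi$ by

$$(\Pi b)^{(k)}=\pi^{(k)}\big(b^{(K)}+b^{(k)}\big)\quad(k<K),\qquad (\Pi b)^{(K)}=\pi b^{(K)}.$$

This is the matrix $\mathbf\Pi$ of [10, Appendix B], with columns added for the exogenous variables.

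For a responder $i\in\mathcal Y$, let $\beta_i$ stack the $i$-th columns of $\Delta^{(1)},\dots,\Delta^{(K-1)},B$. It is supported on

$$S_i=\{u^K:(u,i)\in E\}\cup\{u^k:k<K,\ (u,i)\in D_k\}.$$

Since $\pi^{(k)}(I-B^{(k)})=(I,0)$, the column of $\Pi$ indexed by $i^K$ satisfies

$$\Pi_{i^K}=\Pi\beta_i.\tag{2}$$

### 2.3 Identifiability

An effect is *identified* at a parameter value if it takes the same value in every model of the design that produces the same $K$ laws of $(X,Y)$. A statement holds *generically* if it holds outside a proper algebraic subset of the parameters $(B,\Delta)$. By Lemma B.2, the effect $\beta_{i,a}$ is identified exactly when $\Pi_a$ lies outside the span of the other columns indexed by $S_i$. The task is to read this condition from the design.

## 3 Identification and Estimation

### 3.1 The cohort graph

The *cohort graph* has the vertices $v^k$ and two kinds of edges:

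- $u^k\to v^k$ for every $(u,v)\in E$ and every $k\le K$, so that each *layer* $k$ is a copy of $G$;
- a *bridge* $u^k\to v^K$ for every $k<K$ and every $(u,v)\in D_k$.

Its sources are all copies of the exogenous variables. For a vertex set $A$, let $f(A)$ be the largest number of vertex-disjoint directed paths from the sources to $A$. A single vertex counts as a path. For $A\subseteq V$, let $r(A)$ be the corresponding number of paths from $\mathcal X$ to $A$ in $G$. Both are maximum flows with unit vertex capacities.

A path may thus carry an IV through cohort $k$, cross an edge that differs in that cohort, and continue in the baseline network. Legat and Hendrickx [12] joined two copies of a graph in a related way, to study local identifiability of one partially measured network.

### 3.2 The algorithm

The estimator is two-stage least squares under a bound $R\ge\|\beta_i\|_1$. Unlike NetANOVA, it predicts every endogenous variable in the first stage, including those with no IV.

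**Algorithm 1.** Borrowing instruments across cohorts.

*Input:* the design, the data, and $R$.

1. For each $i\in\mathcal Y$ and $a\in S_i$, mark $\beta_{i,a}$ if $f(S_i)>f(S_i\setminus\{a\})$.
2. Estimate each $\pi^{(k)}$ by least squares on the data matrix $\mathbf X^{(k)}$, and assemble $\hat\Pi$.
3. Let $\mathbf X=\operatorname{diag}(\mathbf X^{(1)},\dots,\mathbf X^{(K)})$ and let $\mathbf Y_i$ stack the observations of $Y_i$. Choose $\hat\beta_i$ to minimize $\|\mathbf Y_i-\mathbf X\hat\Pi b\|$ over $b$ supported on $S_i$ with $\|b\|_1\le R$.

*Output:* the marked coordinates of each $\hat\beta_i$.

Steps 1 and 3 can be run in parallel over responders.

## 4 Theoretical Analysis

Our main result shows that the first step marks exactly the right effects.

**Theorem 4.1.** *For every design, the following hold generically.*

1. *(Rank Formula) $\operatorname{rank}\Pi_A=f(A)$ for every vertex set $A$ of the cohort graph.*
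2. *(Complete Criterion) For $a\in S_i$, the effect $\beta_{i,a}$ is identified if and only if $f(S_i)>f(S_i\setminus\{a\})$.*

The set $A$ may contain false drivers and descendants of the responder. Hence (2) has a solution supported on a candidate set $A$ exactly when $f(A\cup\{i^K\})=f(A)$. Taking $A$ to be the baseline part of $S_i$ decides whether the moment equations can detect any difference in the equation of $i$.

When the same edges vary in every cohort, we can name the nodes that behave as if they had an IV.

**Corollary 4.1.1.** *Let $D_k=D$ for all $k<K$. Fix a responder $i$ and put*

$$P=\{u:(u,i)\in E\},\qquad Q=\{u:(u,i)\in D\},$$

$$H=\{v:\ (u,v)\in D\text{ for some }u\text{ with }r(Q\cup\{u\})>r(Q)\}.$$

*All effects on $i$ are generically identified for some $K\ge2$ if and only if $r(Q)=|Q|$ and $G$ has $|P|$ disjoint paths from $\mathcal X\cup H$ to $P$. In that case every $K\ge\max\{2,\,1+|P|-r(P)\}$ suffices.*

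So the head of a differential edge acts as an instrumented node, provided the IVs can move its tail while holding $Q$ fixed. One extra cohort per missing instrument is then enough. This count is sharp when $q=1$ and $Q=\emptyset$, since $f(S_i)\le K$.

The same cohorts can serve all responders at once, and they can reveal the graph itself.

**Corollary 4.1.2.** *Suppose that $G$ restricted to $\mathcal Y$ is strongly connected with in-degree at most $s$. Let $q=2$, with two distinct nodes having one IV each. Form $H_1,\dots,H_{K-1}\subseteq\mathcal Y$ by including each node in each set independently with probability $\theta\in(0,1/2]$. Let $D_k$ consist of the two IV edges and, for each $v\in H_k$, any one edge from $\mathcal Y$ into $v$. If $0<\delta<1$ and*

$$K-1\ge16\max\{s,\ \theta^{-1}\log(9p^2/\delta)\},$$

*then with probability at least $1-\delta$ the following hold generically.*

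1. *Every baseline and differential effect is identified.*
2. *The matrix $B$ is identified even if $E$ and the $D_k$ are unknown, provided the IV edges, the sets $H_k$ and the bound $s$ are known.*

At least $s/2$ cohorts are necessary when some in-degree equals $s$, because $f(S_i)\le2K$. The logarithmic term parallels the separating systems used to design experiments [9]. Here no variable is randomized, and the sizes of the changes are unknown.

We next consider precision, since borrowed instruments are weak when the networks are close. Suppose that each cohort has $n$ observations. Let the matrices $\mathbf X^{(k)}$ be fixed, with the eigenvalues of $\mathbf X^{(k)T}\mathbf X^{(k)}/n$ in $[c_0,1/c_0]$. Let the reduced-form errors $\xi$ be Gaussian and independent across observations, with covariance at most $I$.

Given a closed ball $\mathcal N$ of parameters, let $\Theta_\tau$ be the class of such models with baseline $B$ and deviations $\tau\Delta^{(k)}$, where $(B,\Delta)\in\mathcal N$. We take $R$ to bound $\|\beta_i\|_1$ over these classes for $0\le\tau\le1$. The *risk* of an estimator is its largest mean absolute error over $\Theta_\tau$.

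**Theorem 4.2.** *Let $\mathcal N$ be a sufficiently small ball around a generic parameter, and let $\beta_{i,a}$ be marked by Algorithm 1. There are constants $\tau_0,c,C>0$ such that the following hold for all $n$ and all $0\le\tau\le\tau_0$.*

1. *(No Loss) If $\beta_{i,a}$ is a differential effect, or a baseline effect generically identified by the baseline cohort alone, then $\hat\beta_{i,a}$ has risk at most $C/\sqrt n$.*
2. *(First-Order Loss) Otherwise, $\hat\beta_{i,a}$ has risk at most $C\min\{1,1/(\tau\sqrt n)\}$, and every estimator has risk at least $c\min\{1,1/(\tau\sqrt n)\}$.*

The estimator does not use $\tau$. The first bound holds even for a differential effect whose identification relies on baseline effects that cannot be estimated consistently, as happens when $\tau\le n^{-1/2}$.

Finally, we ask whether the form of (1) matters. Consider three variants.

- **(U)** The reference network is unobserved: $B^{(k)}=B+\Delta^{(k)}$ for all $k\le K$, with supports $D_k\subseteq E$.
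- **(A)** The reference network is the average: as in (U), with $\sum_k\Delta^{(k)}=0$. The theory of this comparison is left open in [10, Appendix E].
- **(N)** New edges may appear: as in (1), without requiring $D_k\subseteq E$.

*Edmonds' problem* [6], or symbolic determinant identity testing, asks whether $\det(x_1A_1+\dots+x_mA_m)$ is a nonzero polynomial, for given square integer matrices $A_l$.

**Theorem 4.3.**

1. *(Hardness) In each of (U), (A) and (N), deciding from the design whether a given difference $B^{(k)}_{uv}-B^{(l)}_{uv}$ is generically identified is equivalent to Edmonds' problem under polynomial-time Turing reductions. Hardness holds for acyclic networks in which each IV acts on one node. In (U) and (A), the networks need differ only in the equation of one responder.*
2. *(Arbitrary Loss) For each $m\ge1$ there is a design of type (U), with three cohorts and $O(m)$ nodes, in which all effects are generically identified and the following holds. For a ball $\mathcal N$ around a generic parameter there is $c>0$ such that every estimator of a certain differential effect has risk at least $c\min\{\tau,\tau^{-m}n^{-1/2}\}$, for all $n$ and $0<\tau\le1$.*

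An efficiently computable flow criterion for any of these variants would therefore solve Edmonds' problem in deterministic polynomial time, a long-standing question tied to circuit lower bounds [11]. Part 2 is an unconditional separation. With a baseline, order $\tau^{-2}$ observations estimate any identified differential effect to a small relative error. Without one, order $\tau^{-2m-2}$ can be necessary.

## 5 Worked Examples

**A third cohort identifies the difference between two others.** Let the edges be $X\to Y_1$, $Y_1\to Y_2$, $Y_1\to Y_3$ and $Y_2\to Y_3$. Cohort 3 is the baseline, and cohort 1 changes the effect of $Y_1$ on $Y_3$ by $d$.

If this is the only change, cohorts 1 and 3 identify $d$, although they identify neither of the two effects being compared. If cohort 1 also changes $Y_1\to Y_2$, the new bridge gives $f(S_3)=f(S_3\setminus\{Y_1^1\})=2$, and $d$ is lost. Now add a cohort 2 that changes only $Y_1\to Y_2$. The paths

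$$X^1\to Y_1^1,\qquad X^2\to Y_1^2\to Y_2^3,\qquad X^3\to Y_1^3$$

identify all effects on $Y_3$.

Explicitly, the IV gives the total effects $a_k$ and $t_k$ of $Y_1$ on $Y_2$ and $Y_3$ in cohort $k$. The effect $b$ of $Y_2$ on $Y_3$ and the difference $d$ are

$$b=\frac{t_2-t_3}{a_2-a_3},\qquad d=(t_1-t_3)-(a_1-a_3)\,b .$$

When the changes have order $\tau$, sampling errors in $b$ are inflated by $1/\tau$, but $b$ enters $d$ with a factor of order $\tau$. Theorem 4.2 shows that this cancellation occurs in every design.

**Counting instruments is not enough.** Let $Y_1$ and $Y_2$ have one IV each and both drive $Y_3$. Let $Y_3$ drive $Y_4,Y_5,Y_6$ through differential edges, and let these three drive $Y_7$ through shared edges. Two cohorts give four moment equations for the three effects on $Y_7$, and each driver is the head of a differential edge. Yet every path to these drivers meets one of the two copies of $Y_3$. Thus $f(S_7)=2$, and none of the three effects is identified. Three cohorts identify them all.

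## 6 Discussion

Pooling cohorts is usually motivated by sample size. Our results show that it also changes what can be learned, and the cohort graph measures the change exactly. A driver without an IV need not be discarded, and a cohort of no direct interest can be what makes a comparison possible.

The choice between a baseline and an average as the reference also matters once deviations are sparse and instruments are scarce. The first leads to a flow problem with uniformly precise comparisons. The second can encode an arbitrary determinant identity.

## A List of Notations

| Symbol | Meaning |
|---|---|
| $M[A,A']$ | Submatrix with rows $A$ and columns $A'$ |
| $M_A$ | Submatrix with columns $A$ |
| $\lVert\cdot\rVert$ | Euclidean norm, or operator norm for a matrix |
| $[K]$ | The set $\{1,\dots,K\}$ |
| $e_j$, $\mathbf 1$ | A coordinate vector and the vector of ones |
| $\mathbb R^Z$, $\mathbb R^Z_0$ | Vectors supported on $Z$, and those among them with sum zero |
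| $c$, $C$ | Positive constants that do not depend on $n$ or $\tau$ |

## B Detailed Theoretical Analysis

### B.1 General Results

We use the following published result on a single network; see [19], [17] and [8, Section V].

**Lemma B.1.** *Let $W$ be supported on the edges of a finite directed graph without self-loops, with $I-W$ invertible. The rank of $(I-W)^{-1}[A,A']$ is at most the largest number of vertex-disjoint directed paths from $A$ to $A'$. Equality holds for generic $W$.*

The inequality holds for every $W$, including one with repeated entries.

Call $g=(g^{(1)},\dots,g^{(K)})$ *admissible* for $i$ if adding $g^{(k)}$ to column $i$ of each $B^{(k)}$ respects the linear restrictions of the design. The next lemma applies to (1) and to its three variants.

**Lemma B.2.** *A linear function of the effects on $i$ is identified if and only if it vanishes on every admissible $g$ with $\pi^{(k)}g^{(k)}=0$ for all $k$.*

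Write $\pi^{(k)}(\tau)$ and $\Pi(\tau)$ for the reduced forms with baseline $B$ and deviations $\tau\Delta^{(k)}$. Define $N(\tau)$ by

$$(N(\tau)b)^{(k)}=\pi^{(k)}(\tau)\big(b^{(k)}+\Delta^{(k)}Tb^{(K)}\big)\quad(k<K),\qquad (N(\tau)b)^{(K)}=\pi b^{(K)}.$$

The central fact is that the largest rank this matrix can have is already attained at $\tau=0$.

**Lemma B.3.** *Let $A$ be a vertex set of the cohort graph.*

1. *For $\tilde b=(b^{(1)},\dots,b^{(K-1)},\tau b^{(K)})$ and $k<K$,*
$$(N(\tau)\tilde b)^{(k)}=(\Pi(\tau)b)^{(k)}-(\Pi(\tau)b)^{(K)},\qquad (N(\tau)\tilde b)^{(K)}=\tau(\Pi(\tau)b)^{(K)}.$$
2. *Whenever $N(\tau)$ is defined, $\operatorname{rank}N(\tau)_A\le f(A)$.*
3. *Generically, $\operatorname{rank}N(0)_A=f(A)$.*

The last two lemmas concern the sampling model of Section 4.

**Lemma B.4.** *If $\|\beta_i\|_1\le R$, then $\mathbb E\|\Pi(\hat\beta_i-\beta_i)\|\le C/\sqrt n$, where $C$ depends only on $K,p,q,c_0,R$.*

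**Lemma B.5.** *Consider two models with standard normal reduced-form errors. Suppose that the second is obtained by adding $g^{(k)}$ to column $i$ of each $B^{(k)}$, and that its matrices $T'^{(k)}$ have norm at most $L$. Suppose also that*

$$nL^2\sum_k\|\pi^{(k)}g^{(k)}\|^2\le c_0.$$

*If an effect differs by $t$ between the models, every estimator of it has mean absolute error at least $|t|/8$ under one of them.*

### B.2 Proofs of the Lemmas

For any two networks $B,B'$, the identity $T'-T=T(B'-B)T'$ gives

$$\pi'-\pi=\pi(B'-B)T'=\pi'(B'-B)T,\tag{3}$$

where the second form follows by exchanging the networks.

*Proof of Lemma B.2.* The law of cohort $k$ determines $\pi^{(k)}$ by regression. By (3), two models with the same laws satisfy $\pi^{(k)}(B'^{(k)}-B^{(k)})=0$. Taking column $i$ proves sufficiency.

Conversely, let $g$ be admissible with $\pi^{(k)}g^{(k)}=0$, and put $B'^{(k)}=B^{(k)}+tg^{(k)}e_i^T$. For small $t$, each $I-B'^{(k)}$ is invertible, and $\pi'^{(k)}=\pi^{(k)}$ by (3). The errors $\epsilon'=\xi(I-\Gamma'^{(k)})$ satisfy Assumption 1 and give the same law. So a function that does not vanish on $g$ is not identified. □

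*Proof of Lemma B.3.* By (3), $\pi^{(k)}(\tau)-\pi=\tau\pi^{(k)}(\tau)\Delta^{(k)}T$. Substituting this into the definition of $N(\tau)$ proves part 1.

For part 2, weight layer $k<K$ of the cohort graph by $B+\tau\Delta^{(k)}$, its bridges by $\Delta^{(k)}$, and layer $K$ by $B$. The resulting matrix $W$ is block triangular. The nonzero blocks of $(I-W)^{-1}$ are $T^{(k)}(\tau)$ in position $(k,k)$, $T^{(k)}(\tau)\Delta^{(k)}T$ in position $(k,K)$, and $T$ in position $(K,K)$. Its rows indexed by the sources form $N(\tau)$, so Lemma B.1 gives the bound.

For part 3, fix $f(A)$ disjoint paths from the sources to $A$, with set of endpoints $A'$. The entries of $N(0)$ are rational in $(B,\Delta)$. It therefore suffices to find one parameter value at which $N(0)_{A'}$ has independent columns.

Each path stays in one layer or crosses exactly one bridge. For $k<K$, let $L_k\subseteq V$ consist of the last nodes visited in layer $k$ by the paths that start there. It is the disjoint union of $\{v:v^k\in A'\}$ and the tails of the bridges used from that layer. For the paths that meet layer $K$, let $F$ be their first nodes in that layer and $F'$ their endpoints. Every node of $F$ is exogenous or is the head of a used bridge.

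Apply Lemma B.1 to $G$ once for each layer. It shows that a single generic $B$ makes $T[F,F']$ invertible and gives every $\pi_{L_k}$ independent columns. Let $\Delta^{(k)}$ equal one on the bridges used from layer $k$ and zero elsewhere.

Suppose that $b$ is supported on $A'$ and $N(0)b=0$. With $y=Tb^{(K)}$, this says

$$y_{\mathcal X}=0,\qquad \pi\big(b^{(k)}+\Delta^{(k)}y\big)=0\quad(k<K).$$

The vector in parentheses is supported on $L_k$, so it is zero. Its two summands have disjoint supports, so both vanish. Hence $b^{(k)}=0$. Each tail belongs to only one used bridge, so also $y_v=0$ for every used bridge $u^k\to v^K$. It follows that

$$0=y_F=T[F,F']\,b^{(K)}_{F'},$$

and thus $b=0$. □

*Proof of Lemma B.4.* Let $\eta$ be the largest column norm of $\hat\Pi-\Pi$. Then

$$\mathbb E\eta^2\le\sum_k\mathbb E\|\hat\pi^{(k)}-\pi^{(k)}\|_F^2\le Kpq/(c_0n).$$

Put $e=e_{i^K}$. The residual $\mathbf Y_i-\mathbf X\hat\Pi e$ is orthogonal to the columns of $\mathbf X$, so $\hat\beta_i$ also minimizes $\|\mathbf X\hat\Pi(e-b)\|$. The vector $\beta_i$ is feasible, and $\Pi(e-\beta_i)=0$ by (2). Therefore

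$$\|\hat\Pi(e-\hat\beta_i)\|\le c_0^{-1}\|\hat\Pi(e-\beta_i)\|\le c_0^{-1}(1+R)\eta.$$

Consequently

$$\|\Pi(\hat\beta_i-\beta_i)\|=\|\Pi(e-\hat\beta_i)\|\le(1+c_0^{-1})(1+R)\eta.$$

Taking expectations completes the proof. □

*Proof of Lemma B.5.* This is Le Cam's two-point argument. By (3),

$$\pi'^{(k)}-\pi^{(k)}=\pi^{(k)}g^{(k)}e_i^TT'^{(k)}.$$

The Kullback–Leibler divergence between the two samples is therefore

$$\tfrac12\sum_k\|\mathbf X^{(k)}(\pi'^{(k)}-\pi^{(k)})\|_F^2\le\tfrac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Any estimator thus errs by at least $|t|/2$ with probability at least $1/4$ under one of the models. □

## C Proofs of the Theorems in the Main Text

### C.1 Proof of Theorem 4.1

For $\tau\ne0$, Lemma B.3(1) shows that $\Pi(\tau)_A$ and $N(\tau)_A$ differ by invertible row operations and a rescaling of columns. Their ranks are equal. Taking $\tau=1$ in Lemma B.3(2) gives $\operatorname{rank}\Pi_A\le f(A)$ at every parameter value.

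By Lemma B.3(3) and continuity, $\operatorname{rank}N(\tau)_A=f(A)$ for generic $(B,\Delta)$ and small $\tau\ne0$. Thus $\Pi_A$ has rank $f(A)$ at the parameter $(B,\tau\Delta)$, and hence generically. There are finitely many sets $A$, which proves part 1.

Under (1), the admissible vectors are given by $g^{(K)}=b^{(K)}$ and $g^{(k)}=b^{(K)}+b^{(k)}$, with $b$ supported on $S_i$. By Lemma B.2, $\beta_{i,a}$ is identified exactly when $\Pi b=0$ forces $b_a=0$ for such $b$. This means that deleting column $a$ lowers the rank of $\Pi_{S_i}$. Part 2 follows. □

### C.2 Proof of Corollary 4.1.1

All effects on $i$ are generically identified exactly when $f(S_i)=|S_i|$. Take a system of $|S_i|$ disjoint paths to $S_i$. The paths ending in a layer $k<K$ stay in that layer, so $r(Q)=|Q|$. If another path uses a bridge $u^k\to v^K$, its initial segment is disjoint from them. Then $r(Q\cup\{u\})=|Q|+1$, so $v\in H$. The segments in layer $K$ therefore give $|P|$ disjoint paths from $\mathcal X\cup H$ to $P$.

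Conversely, assume the two conditions and take $B$ generic. By Lemma B.1, $T[\mathcal X\cup H,P]$ has rank $|P|$, and its rows in $\mathcal X$ have rank $r(P)$. Extend a basis of those rows to a row set $F$ with $T[F,P]$ invertible. Lemma B.1 gives disjoint paths from $F$ to $P$, which we place in layer $K$.

Exactly $|P|-r(P)$ of these paths start in $H$. Give each such starting node $v$ its own layer $k<K$, and choose $u$ as in the definition of $H$. In that layer take disjoint paths to $Q\cup\{u\}$, and extend the path to $u$ across the bridge to $v^K$. In each remaining layer take disjoint paths to $Q$. Together these paths reach all of $S_i$. □

### C.3 Proof of Corollary 4.1.2

We first show that the following event has probability at least $1-\delta$:

> For every $i\in\mathcal Y$ and every $J\subseteq\mathcal Y\setminus\{i\}$ with $|J|\le2s$, there are distinct cohorts $k(v)$, $v\in J$, with $v\in H_{k(v)}$ and $i\notin H_{k(v)}$.

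Fix $i$, and let $M$ count the sets $H_k$ that omit it. By Hoeffding's inequality, $M\ge(K-1)/4$ except with probability at most $e^{-(K-1)/8}$. Condition on which sets omit $i$, and assume this bound. Then $M\ge4s$ and $M\theta\ge1$.

A given $J$ of size $j\le2s$ meets fewer than $j$ of these $M$ sets with probability at most

$$\sum_{l<j}\binom Ml(j\theta)^le^{-\theta j(M-l)}\le e^{-\theta jM/2}\sum_{l<j}\frac{(M\theta j)^l}{l!}\le\big(eM\theta\,e^{-M\theta/2}\big)^j\le\big(4e^{-M\theta/4}\big)^j.$$

There are at most $p^j$ such sets $J$, and $4pe^{-M\theta/4}\le1/2$. By Hall's theorem and a union bound, the event fails with probability at most

$$p\big(e^{-(K-1)/8}+8p\,e^{-(K-1)\theta/16}\big)\le9p^2e^{-(K-1)\theta/16}\le\delta.$$

Now assume the event, fix $i$ and $J$, and choose an IV $x$ that does not act directly on $i$. By strong connectivity, $x$ reaches every endogenous node. For $v\in J$, take a path in layer $k(v)$ from $x$ to the endogenous tail of the changed edge into $v$, and cross the bridge to $v^K$. If $i$ has its own IV, add the copies of that IV as single-vertex paths. All these paths are disjoint.

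For part 1, let $J$ be the endogenous drivers of $i$. Each layer with $i\in H_k$ contains one further element of $S_i$. None of the paths from $x$ uses that layer, so this element can be reached from $x^k$. Hence $f(S_i)=|S_i|$.

For part 2, take another model with the same laws that respects the IV edges, the sets $H_k$ and the bound $s$. Discard the cohorts with $i\in H_k$. In the remaining design, the difference $b$ of the two coefficient vectors for $i$ satisfies $\Pi b=0$ by (2). It is supported on the baseline copies of a set $J$ with $|J|\le2s$, together with the copies of any IV of $i$. By the paths above and Theorem 4.1(1), these columns are generically independent. So $b=0$, and the two baseline matrices agree in column $i$. □

### C.4 Proof of Theorem 4.2

At the centre of $\mathcal N$, Lemma B.3(3) provides $A\subseteq S_i\setminus\{a\}$ of size $f(S_i\setminus\{a\})$ such that $N(0)_{A\cup\{a\}}$ has independent columns. For small $\mathcal N$ and $\tau_0\le1$, the least singular value of $N(\tau)_{A\cup\{a\}}$ stays above some $c>0$, and all $T^{(k)}$ stay bounded. By Lemma B.3(2), the columns in $A$ continue to span those in $S_i\setminus\{a\}$. Hence, for every $b$ supported on $S_i$,

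$$c|\tilde b_a|\le\|N(\tau)\tilde b\|\le C\|\Pi(\tau)b\|,\tag{4}$$

where the last step uses Lemma B.3(1).

Apply (4) to $b=\hat\beta_i-\beta_i$ and use Lemma B.4. For a differential effect, $\tilde b_a=b_a$, so the risk is at most $C/\sqrt n$. For a baseline effect, $\tilde b_a=\tau b_a$ and $|b_a|\le2R$, so the risk is at most $C\min\{1,1/(\tau\sqrt n)\}$. If the baseline cohort alone identifies the effect, the same singular value argument applied to $\pi$ gives

$$|b_a|\le C\|\pi b^{(K)}\|\le C\|\Pi(\tau)b\|.$$

This proves all the upper bounds.

For the lower bound, let $a=v^K$ be a baseline effect that the baseline cohort alone does not identify. At the centre of $\mathcal N$ there is a vector $z$, supported on the drivers of $i$, with $z_v=1$ and $\pi z=0$. Add $tz$ to column $i$ of $B$ and keep $\Delta$ fixed. For small $t$ the new model lies in $\Theta_\tau$, and

$$\|\pi^{(k)}(\tau)\,tz\|=|t|\,\|(\pi^{(k)}(\tau)-\pi)z\|\le C|t|\tau.$$

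Lemma B.5 applies with $t=c\min\{1,1/(\tau\sqrt n)\}$. □

### C.5 Proof of Theorem 4.3

**Reduction to Edmonds' problem.** The conditions of Lemma B.2 form the linear system

$$(I-B^{(k)})y^{(k)}=g^{(k)},\qquad y^{(k)}_{\mathcal X}=0,\qquad g\text{ admissible}.$$

Its coefficients are affine in the free parameters. A difference is identified exactly when appending its linear form as a row leaves the rank unchanged. Generic ranks of such matrices reduce to Edmonds' problem in the standard way, by bordering with new indeterminates and homogenizing.

**Networks that encode vector equations.** Both constructions use networks with edges $X_c\to Y_c\to Y_v\to Y_i$. Each $Y_c$ has its own IV, each $Y_v$ drives the responder $Y_i$, and we choose which edges $c\to v$ are present. Write $\gamma^{(k)}_{cv}$ for their effects and put $z_v=(g_v^{(1)},\dots,g_v^{(K)})$. After division by the IV effects, the conditions $\pi^{(k)}g^{(k)}=0$ become

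$$\sum_v\operatorname{diag}\big(\gamma^{(1)}_{cv},\dots,\gamma^{(K)}_{cv}\big)z_v=0\quad\text{for every }c.\tag{5}$$

Let $Z_v$ be the set of cohorts in which the edge $v\to i$ may deviate. Admissibility means $z_v\in U_v$, where $U_v=\mathbb R\mathbf 1+\mathbb R^{Z_v}$ in (U), and $U_v=\mathbb R\mathbf 1+\mathbb R_0^{Z_v}$ in (A).

**Hardness for (U) and (A).** Let only the edges into $i$ deviate, so that the coefficients in (5) are independent scalars $\gamma_{cv}$. Define $\psi:\mathbb R^K\to\mathbb R^{K-1}$ by $\psi(z)_k=z_k-z_K$ in (U), and by $\psi(z)_k=z_k-\bar z$ in (A), where $\bar z$ is the mean of the entries. Both maps are onto, with kernel $\mathbb R\mathbf 1$. The images $w_v=\psi(z_v)$ satisfy

$$\sum_v\gamma_{cv}w_v=0,\qquad w_v\in\psi(U_v).\tag{6}$$

Every solution of (6) lifts to one of (5) through a fixed linear right inverse of $\psi$. So all differences on the edge $v\to i$ are identified exactly when (6) forces $w_v=0$.

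Say that a subspace $W$ can be *imposed* on an unknown $w$ if we can add equations and fresh unknowns that are solvable exactly when $w\in W$, for all nonzero values of their coefficients. There are three basic operations.

- Any $\psi(U_v)$ is imposed by an equation $\gamma w+\gamma'w_v=0$.
- An intersection is imposed by imposing both subspaces.
- A sum $W_1+W_2$ is imposed by $\gamma w+\gamma_1w_1+\gamma_2w_2=0$, with $W_j$ imposed on the fresh unknown $w_j$.

We now build arithmetic from sums and intersections, in the spirit of von Staudt. In this paragraph and the next, $a,b,h$ are distinct coordinates of $w$. Every coordinate subspace $\mathbb R^Z$, including the whole space, has the form $\psi(U_v)$: take $Z_v=Z$ in (U), and $Z_v=Z\cup\{K\}$ in (A). In (U), the choice $Z_v=[K]\setminus\{a,b\}$ gives $\{w_a=w_b\}$. In (A), the choice $Z_v=\{a,b\}$ gives $\mathbb R(e_a-e_b)$, whose sum with $\mathbb R^{[K-1]\setminus\{a,b\}}$ is $\{w_a=-w_b\}$.

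Thus we can impose $w_a=\sigma w_b$, with $\sigma=1$ in (U) and $\sigma=-1$ in (A). We can then also impose

$$\{w_a+w_b=\sigma w_h\}=\{w_a=\sigma w_h,\ w_b=0\}+\{w_b=\sigma w_h,\ w_a=0\}.$$

Using an auxiliary coordinate to undo the sign, we can copy a coordinate, add two coordinates, or set one to zero, each with a bounded number of equations. Repeated doubling then expresses any homogeneous integer linear system. The number of equations and auxiliary coordinates is polynomial in its binary length.

Let $A_1,\dots,A_m$ be $d\times d$ integer matrices. Choose $K$ of polynomial size, and partition $[K-1]$ into blocks $J_1,\dots,J_m$ of size $d$ and an auxiliary block $J_0$. On two unknowns $w$ and $w'$ impose

$$w_{J_1}=\dots=w_{J_m},\qquad \sum_{l=1}^mA_lw'_{J_l}=0.$$

Set their unused auxiliary coordinates to zero, so that all their coordinates in $J_0$ are linear functions of the others. Add unknowns $u_l\in\mathbb R^{J_l}$ for $0\le l\le m$ and $u_0'\in\mathbb R^{J_0}$, together with the equations

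$$\gamma w+\gamma_0u_0+\sum_{l=1}^m\gamma_lu_l=0,\qquad \gamma'w'+\gamma_0'u_0'+\sum_{l=1}^m\gamma_l'u_l=0.$$

The unknowns $u_0$ and $u_0'$ absorb the block $J_0$. On the other blocks, eliminating $u_l$ leaves

$$w'_{J_l}=\frac{\gamma}{\gamma'}\,\frac{\gamma_l'}{\gamma_l}\,w_{J_1}.$$

A solution with $w\ne0$ therefore exists exactly when $\sum_l(\gamma_l'/\gamma_l)A_l$ is singular. The ratios $\gamma_l'/\gamma_l$ vary freely. So all differences on the edge represented by $w$ are generically identified if and only if $\det(\sum_lx_lA_l)$ is a nonzero polynomial. Querying every pair of cohorts decides this.

**Hardness for (N).** Take the instance for (U) and add its reference network as a baseline cohort $K+1$. Replace each edge $X_c\to Y_c$ by $X_c\to Y_{c'}\to Y_c$, where the second edge is new in cohorts $1,\dots,K$ and absent from the baseline. The baseline then gives no equation on the effects on $i$. The other cohorts give (5) again, with the same spaces $U_v$. This proves part 1.

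**Arbitrary loss.** Take $K=3$ in (U). For $0\le l\le m$ and $j\in\{1,2,3\}$, introduce unknowns $y_{l,j},y'_{l,j}\in\mathbb R\mathbf 1+\mathbb Re_j$. Also introduce unknowns $\alpha_l\mathbf 1$ for $l\le m$, and $\alpha_l'\mathbf 1$ for $l<m$.

Write $*$ for a shared effect $\gamma I$, and $*_j$ for an effect $\gamma I+\tau\delta e_je_j^T$ that deviates in cohort $j$. Each occurrence has its own nonzero parameters, and $j$ is read modulo 3. Choose the edges so that (5) becomes

$$\begin{aligned}
*_{j+1}\,y_{l,j}+*\,y'_{l,j}&=0,&&\text{(7a)}\\
*\,y_{l,1}+*\,y_{l,2}+*\,y_{l,3}+*\,\alpha_l\mathbf 1&=0,&&\text{(7b)}\\
*_1\,\alpha_l\mathbf 1+*\,\alpha'_l\mathbf 1+*\,y_{l+1,1}&=0\quad(l<m),&&\text{(7c)}\\
*\,\alpha_m\mathbf 1&=0.&&\text{(7d)}
\end{aligned}$$

Let $\tau\ne0$. Comparing coordinates $j+1$ and $j+2$ shows that (7a) holds exactly when $y_{l,j}\in\mathbb Re_j$ and $y'_{l,j}$ is a fixed multiple of it. Equation (7b) then says that $y_{l,j}=\kappa_{l,j}\alpha_le_j$. In (7c), the last two coordinates make $\alpha_l'$ a fixed multiple of $\alpha_l$, and the first then gives $\alpha_{l+1}=\kappa_l\tau\alpha_l$. All these multipliers, including $\kappa_{l,j}$ and $\kappa_l$, are nonzero and independent of $\tau$.

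The solutions of (7a)–(7c) thus form a line parametrized by $\alpha_0$, and (7d) forces $\alpha_0=0$. All effects on $i$ are therefore identified. The other effects are identified directly by the IVs of the nodes $Y_c$.

At the centre of $\mathcal N$, let $g$ be the solution of (7a)–(7c) with $\alpha_0=1$. It is bounded for $0<\tau\le1$. It violates only (7d), so $\|\pi^{(k)}g^{(k)}\|\le C\tau^m$. Adding $tg$ to the effects on $i$ keeps the model in $\Theta_\tau$ when $|t|\le c\tau$, and changes the differential effect represented by $y_{0,1}$ by $t\kappa_{0,1}$. The networks are acyclic, so the matrices $T^{(k)}$ remain bounded. Lemma B.5 with $t=c\min\{\tau,\tau^{-m}n^{-1/2}\}$ proves part 2. □

## D Limitations

The criterion is generic and takes the design as given. Corollary 4.1.2 removes knowledge of the graph, but still needs to know which equations changed. Necessity refers to unrestricted error laws, and assumptions such as independent errors may identify more. The constants in Theorem 4.2 depend on the network, and we give neither high-dimensional rates nor numerical experiments.

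When new edges appear, the proofs of Lemma B.3(1) and of the lower bound in Lemma B.3(3) are unchanged. Hence $f(S_i)=|S_i|$ remains sufficient to identify all effects on $i$, but we do not claim that it is necessary. The hardness result lets the number of cohorts grow and relies on sparse graphs. For dense generic matrices, the related problem of intersecting column spans is solvable in polynomial time [2].
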